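# Phase Separation and the Limits of Moment Closure in Noisy Networks of Adapting Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Population density equations for adapting integrate-and-fire neurons are often reduced to one dimension by replacing each neuron's adaptation with the population mean. This first order moment closure is expected to become exact when the adaptation time constant $\tau_w$ grows and the adaptation jump shrinks like $1/\tau_w$. Here we determine its steady state error in that limit, at any fixed noise level, for identical neurons with current-based inhibition strong enough to give the closure a strictly increasing response curve. The largest firing rate error over all applied currents lies between $h/(2\gamma)$ and $h/\gamma$, where $\gamma$ is the synaptic gain and $h$ is an explicit hysteresis width of the single neuron. The error arises because the population splits into phases.

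When $h>0$, the number of conditional moment equations needed to determine the rate is of order $\tau_w$. For an open set of currents, the wrong rate belongs to an exact nonnegative solution of the first $n$ equations for every $n\le c\tau_w$, while $n\ge C\tau_w$ equations force the correct rate to any given tolerance. We give conditions under which $h>0$ at weak noise for the leaky, Izhikevich and adaptive exponential models. In one example with no adaptation jump, the closure predicts a rate that is exponentially small in the inverse noise variance, while the limiting rate of the network stays bounded away from zero.

## 1 Introduction

A large network of adapting integrate-and-fire neurons is described by a density in two variables, the voltage $v$ and the adaptation $w$. The equation for this density is hard to solve, so it is usually reduced by assuming $\langle w|v\rangle=\langle w\rangle$ [2–5]. Nicola, Ly and Campbell [1] developed this closure for networks with white noise and found that it reproduces simulations much better than a mean-field system does. They argued that its error is small when the jump $w_{jump}$ is small, provided $\langle w|v\rangle$ stays in an interval of length $w_{jump}$. They also described the hierarchy of one-dimensional equations for the higher conditional moments.

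Two questions follow. Does the error vanish when adaptation is slow and its jumps are small? If it does not, how much of the hierarchy is needed to remove it? We answer both for steady states of inhibitory networks. The error need not vanish, even when the closure has a single steady state that passes the mean-field stability test of [1]. In that case the moment equations, together with positivity, determine the firing rate only when their number is proportional to $\tau_w$.

In sections 1.1 and 1.2 we introduce the networks and the hierarchy, and in section 1.3 we state the main result. Section 2 constructs a potential for the adaptation variable. The lower and upper bounds on the number of moments are proved in section 3. Section 4 applies them to the network and gives examples. Earlier work is discussed in section 5.

### 1.1 Adapting Integrate-and-Fire Networks with Noise

We consider the large network limit of the all-to-all coupled networks of [1]. Each neuron has its own Brownian motion $B$ and obeys

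$$
\dot v=F(v)-w+I+gsE(v)+\sigma\dot B,\qquad \tau_w\dot w=bv-w,\qquad \dot s=-\frac{s}{\tau_s}+s_{jump}\,\nu(t),
$$

where $\nu(t)$ is the population firing rate. When $v$ reaches $v_p$, it is reset to $v_r$ and $w$ increases by $w_{jump}$. As in [1], the voltage is reflected at $v_r$.

The function $F$ is Lipschitz. The main examples are $-v/\tau_m$ (leaky), $v(v-\alpha)$ (Izhikevich) and $e^v-v$ (adaptive exponential). Conductance synapses have $E(v)=e_r-v$. Current-based inhibition has $E\equiv-1$, which is the limit $e_r\to-\infty$ with $g|e_r|$ fixed.

We write

$$
\varepsilon=\frac1{\tau_w}\le1,\qquad w_{jump}=\kappa\varepsilon,\qquad D=\frac{\sigma^2}{2},\qquad \Delta=v_p-v_r,\qquad u=gs,\qquad \gamma=g\tau_ss_{jump}.
$$

The parameters $\sigma>0$, $\gamma>0$, $b\in\mathbb R$ and $\kappa\ge0$ stay fixed as $\varepsilon\to0$, and $(b,\kappa)\neq(0,0)$.

Put $w_0=\min(bv_r,bv_p)$. The half-line $w\ge w_0$ is invariant and attracting, and we restrict $w$ to it. Put $w_1=\max(bv_r,bv_p)$ if $\kappa=0$, and $w_1=\infty$ if $\kappa>0$.

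### 1.2 Population Density and Conditional Moment Equations

At a steady state $u=\gamma\nu$ is constant, and the voltage drift is $f(v)-w$, with

$$
f(v)=F(v)+I+uE(v).
$$

Let $\rho_V$ be the voltage density. The functions $M_k(v)=\langle w^k|v\rangle\rho_V(v)$ satisfy

$$
0=-\frac{d}{dv}\big[fM_k-M_{k+1}-DM_k'\big]+\varepsilon k\,(bvM_{k-1}-M_k),\qquad k=0,1,2,\dots \tag{1}
$$

They vanish at $v_p$. Let $j(dw)$ be the rate at which neurons fire with adaptation in $dw$. The bracket in (1) equals $\int w^k\,dj$ at $v_p$, and $\int(w+\kappa\varepsilon)^k\,dj$ at $v_r$.

We use the weak form of these equations. Define

$$
\mathcal L\phi=D\phi_{vv}+(f-w)\phi_v+\varepsilon(bv-w)\phi_w,\qquad \mathcal B\phi(w)=\phi(v_r,w+\kappa\varepsilon)-\phi(v_p,w).
$$

**Definition.** A *state of order $n$* for $f$ is a probability measure $\pi$ on $[v_r,v_p]\times[w_0,\infty)$ together with a finite nonnegative measure $j$ on $[w_0,\infty)$. Both must have finite moments of order $n+1$, and

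$$
\int\mathcal L\phi\,d\pi+\int\mathcal B\phi\,dj=0 \tag{2}
$$

must hold for every $\phi=\sum_{k\le n}\phi_k(v)w^k$ with $\phi_k\in C^2$ and $\phi_k'(v_r)=0$. The *rate* $\nu$ of the state is the total mass of $j$. It is a *steady state of order $n$* of the network if also $u=\gamma\nu$.

Order $\infty$ means that (2) holds for all $n$. Every stationary law of the network is a steady state of order $\infty$ (Appendix A). A closure that keeps equations (1) for $k\le n$, and whose moments are those of nonnegative measures on this domain, has only steady states of order $n$. The definition therefore captures what these equations and positivity can determine, whichever rule is used to close them.

### 1.3 First Order Closure and the Main Result

If $w$ is frozen, the steady voltage density is [1, section 2.3]

$$
\rho_w(v)=\frac{\nu_w}{D}\int_v^{v_p}\exp\Big(-\frac1D\int_v^{v'}(f-w)\Big)\,dv', \tag{3}
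$$

where the rate $\nu_w$ is fixed by normalization. Let $V_w=\int v\rho_w\,dv$ and

$$
\Phi(w)=bV_w+\kappa\nu_w-w .
$$

The first order closure and the mean-field system of [1] have the same steady states. They are the solutions of $\Phi(w)=0$, $u=\gamma\nu_w$, and they do not depend on $\varepsilon$.

For $E\equiv-1$, the density (3) depends only on the net input $\mu=I-u-w$. We then write $\nu(\mu)$ and $V(\mu)$, and set

$$
\Psi(\mu)=\mu+bV(\mu)+\kappa\nu(\mu),\qquad h=\sup_{\mu\le\mu'}\big[\Psi(\mu)-\Psi(\mu')\big].
$$

Here $\Psi(\mu)$ is the current that holds an uncoupled neuron at net input $\mu$, and $h$ is the width of its hysteresis loop. The steady states of the closure solve

$$
I=\Psi(\mu)+\gamma\nu(\mu). \tag{4}
$$

We will assume

$$
\Psi'+\gamma\nu'>0\quad\text{on }\mathbb R. \tag{H}
$$

This holds for all sufficiently large $\gamma$ (section 4.1).

**Theorem 1.** *Let $E\equiv-1$ and assume (H).*

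**(a)** *For each $I$ the closure has exactly one steady state, whose rate we call $\nu^{cl}(I)$. If $\tau_s\le\tau_w$, it is globally asymptotically stable in the mean-field system.*

**(b)** *For each $I$ the network has a steady state of order $\infty$, and there is a number $\nu^*(I)$ with the following property. For every $\eta>0$ there is a $C$ such that, if $\tau_w\ge C$ and $C\tau_w\le n\le\infty$, every steady state of order $n$ has rate within $\eta$ of $\nu^*(I)$.*

**(c)** *The limiting error of the closure satisfies*

$$
\frac{h}{2\gamma}\le\sup_I|\nu^*(I)-\nu^{cl}(I)|\le\frac h\gamma .
$$

**(d)** *If $0<\eta<h/(2\gamma)$, there is a nonempty open set of currents $I$ with $|\nu^*(I)-\nu^{cl}(I)|>\eta$ and the following property. For some $c>0$, all large $\tau_w$ and all $n\le c\tau_w$, there is a steady state of order $n$ whose rate is exactly $\nu^{cl}(I)$.*

Under (H), the closure thus gives the correct limiting rate at every current if and only if $h=0$. The rate $\nu^*$ is given by equation (14) below. Corollary 1 carries the failure over to conductance synapses with a sufficiently negative reversal potential.

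## 2 A Potential for the Adaptation Variable

In sections 2 and 3, $f$ is any Lipschitz function, so the type of coupling plays no role.

Freeze $w$, start the voltage at $v_r$, and let $T$ be the time of the first spike. Set

$$
Y_w=\kappa+\int_0^T(bv-w)\,dt .
$$

To leading order, $\varepsilon Y_w$ is the change in adaptation over one interspike interval. By the renewal theorem, $\mathbb ET=1/\nu_w$ and $\mathbb EY_w=\Phi(w)/\nu_w$.

With positive probability the neuron fires arbitrarily fast. With positive probability it first spends a long time near either end of $[v_r,v_p]$. Hence $Y_w$ takes both signs when $w_0<w<w_1$. It follows that no $Y_{w'}$ vanishes almost surely, since otherwise every $Y_w=(w'-w)T$ would have one sign.

**Lemma 1.** *For all real $w$ and $p$ there is a unique $\lambda(w,p)$ with $\mathbb E\,e^{pY_w-\lambda T}=1$. There is a positive function $\psi$ with*

$$
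D\psi''+(f-w)\psi'+p(bv-w)\psi=\lambda\psi,\qquad \psi(v_r)=1,\quad\psi'(v_r)=0,\quad\psi(v_p)=e^{p\kappa}.
$$

*Both are analytic in $(w,p)$. Moreover $\lambda(w,0)=0$, $\lambda_p(w,0)=\Phi(w)$ and $\lambda_{pp}>0$.*

*Proof.* For each $\lambda$, let $\psi_\lambda$ solve the differential equation with the two conditions at $v_r$. By Sturm's theory there is a $\lambda_D$ such that $\psi_\lambda>0$ on $[v_r,v_p]$ exactly when $\lambda>\lambda_D$, and $\psi_{\lambda_D}(v_p)=0$. For $\lambda>\lambda_D$ the Feynman–Kac formula gives

$$
\mathbb E\,e^{pY_w-\lambda T}=e^{p\kappa}/\psi_\lambda(v_p).
$$

This decreases from $\infty$ to $0$, with negative derivative. Existence and uniqueness follow, and analyticity follows from the implicit function theorem.

Let $\tilde{\mathbb E}$ denote expectation with the weight $e^{pY_w-\lambda T}$. Differentiating twice in $p$ gives

$$
\lambda_p=\frac{\tilde{\mathbb E}Y_w}{\tilde{\mathbb E}T},\qquad \lambda_{pp}=\frac{\tilde{\mathbb E}(Y_w-\lambda_pT)^2}{\tilde{\mathbb E}T}.
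$$

The last expression is positive because $Y_w-\lambda_pT$ does not vanish almost surely. $\square$

Put $\beta=\lambda/p$ and $\chi=(\psi-1)/p$. Both extend analytically to $p=0$, and

$$
D\chi''+(f-w)\chi'+(bv-w)(1+p\chi)=\beta\psi,\qquad \chi(v_r)=\chi'(v_r)=0,\qquad \chi(v_p)=\int_0^\kappa e^{pt}dt. \tag{5}
$$

Since $\beta(w,p)=\int_0^1\lambda_p(w,tp)\,dt$, we have $\beta_p>0$ and $\beta(w,0)=\Phi(w)$.

The sign of $\lambda$ is that of $\mathbb Ee^{pY_w}-1$. For $w_0<w<w_1$ it is therefore positive when $|p|$ is large. So $\beta(w,\cdot)$ has a unique root $p^*(w)$. This root is analytic in $w$, and its sign is opposite to that of $\Phi(w)$. We define the *potential* on $(w_0,w_1)$, up to a constant, by

$$
U'(w)=p^*(w),
$$

and we let $\mathcal M$ be its set of global minimizers.

The function $\Phi$ is analytic and is positive for $w\le w_0$. It is negative for $w\ge w_1$ if $\kappa=0$. It is negative for large $w$ if $\kappa>0$, because $\nu_w$ decreases in $w$. So $\Phi$ has finitely many zeros, all in $(w_0,w_1)$, and $\mathcal M$ is a nonempty subset of them.

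## 3 Higher Order Moment Closure

We show that the hierarchy truncated at order $c\tau_w$ admits every nondegenerate local minimum of $U$, while at orders much larger than $\tau_w$ it admits only the global minima.

### 3.1 The $n\le c\tau_w$ Case

**Theorem 2.** *Let $w_A$ and $w_B$ be zeros of $\Phi$ at which $\Phi'<0$, and let $\nu_{w_A}<\bar\nu<\nu_{w_B}$. There is a $c>0$ such that, for all small $\varepsilon$ and all $n\le c/\varepsilon$, there is a state of order $n$ with rate exactly $\bar\nu$.*

*Proof.* States of order $n$ form a convex set. It is therefore enough to construct, for any given tolerance, one whose rate is within that tolerance of $\nu_{w_A}$. The same construction applies to $w_B$, and a mixture of the two has rate $\bar\nu$. We may assume $n\ge1$.

Write $K_r=[w_A-r,w_A+r]$, with $r$ small and fixed.

*Step 1: the spike-to-spike chain.* Start the adapting neuron at $(v_r,x)$. Let $W_0=x$, and let $W_k$ be its adaptation just after the $k$th spike. This is a Markov chain. Put $\xi=(W_1-x)/\varepsilon$, and let $T$ again denote the first spike time.

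For $x\in K_r$, the adaptation stays in a fixed compact interval $\hat K\supset K_r$ up to and including the first spike. The voltage drift is then bounded, so $T$ has an exponential tail, uniformly in $x$ and $\varepsilon$. Also $|\xi|\le\kappa+CT$ and $\varepsilon|\xi|\le C$.

At time $t<T$ the drift differs from the frozen drift by $O(\varepsilon t)$. By Girsanov's theorem, $(T,\xi)$ converges in law to the frozen pair $(T,Y_x)$ as $\varepsilon\to0$. This remains true if the starting point varies and converges to $x$. We draw three consequences, each uniform on $K_r$.

(i) $\mathbb E_xT\to1/\nu_x$.

(ii) Since $Y_{w_A}$ takes both signs, there are $0<a_1<a_2$ and $0<q_0<1$ such that, for small $r$ and $\varepsilon$, each of the events $a_1<\xi<a_2$ and $a_1<-\xi<a_2$ has probability at least $q_0$.

(iii) Let $Z(x)=\exp(\theta(x-w_A)^2/\varepsilon)$. For a small fixed $\theta>0$ and some $c'>0$,

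$$
\frac{\mathbb E_xZ(W_1)}{Z(x)}=\mathbb E_x\,e^{2\theta(x-w_A)\xi+\theta\varepsilon\xi^2}\longrightarrow\mathbb E\,e^{2\theta(x-w_A)Y_x}\le1-c'(x-w_A)^2 .
$$

The limit is justified because the exponent is at most $C\theta(1+T)$. The inequality follows from a second order Taylor expansion, because $\Phi'(w_A)<0$ makes $(x-w_A)\mathbb EY_x$ at most a negative multiple of $(x-w_A)^2$.

Let $L$ be the length of $\hat K$. Choose $\ell>0$, and then $c>0$, so that

$$
\ell\le\frac r2,\qquad \frac{2\ell}{a_1}\log\frac1{q_0}\le\frac{\theta r^2}4,\qquad c\le\frac{2\ell}{3a_2},\qquad c\log\frac{3eL}{\ell}\le\frac{\theta r^2}4. \tag{6}
$$

An *excursion* starts in $K_\ell$ and ends at the first later step that lands in $K_\ell$ or outside $K_r$. By (iii), for small $\varepsilon$, one step multiplies the mean of $Z$ by at most $2$ from $K_\ell$, and by at most a constant below $1$ from $K_r\setminus K_\ell$. Since $Z\ge1$, excursions end almost surely. Optional stopping gives

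$$
\mathbb P(\text{an excursion ends outside }K_r)\le2e^{-\theta(r^2-\ell^2)/\varepsilon}\le2e^{-3\theta r^2/(4\varepsilon)}. \tag{7}
$$

*Step 2: low degree polynomials are not subharmonic.* We claim that, for small $\varepsilon$, no nonconstant polynomial $P$ of degree at most $n\le c/\varepsilon$ satisfies

$$
\mathbb E_xP(W_1)\ge P(x)\qquad\text{for all }x\in K_r. \tag{8}
$$

Suppose one does. Subtract a constant so that its maximum over $K_\ell$ is $0$, attained at $x_0$. Divide $K_\ell$ into $2n+1$ closed intervals of length $d=2\ell/(2n+1)$. Keep every other one, starting with the first, and call these $S_0,\dots,S_n$. Let

$$
A=\max_i\min_{S_i}|P|,
$$

and let $S$ be an interval attaining the maximum. Since $P$ has at most $n$ zeros, $A>0$. Thus $P\le-A$ on $S$, and $x_0\notin S$.

Each $S_i$ contains a point where $|P|\le A$, and the $i$th and $k$th of these points are at least $|i-k|d$ apart. Lagrange interpolation at these points, with $nd\ge2\ell/3$, gives

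$$
\max_{\hat K}|P|\le A\sum_{i=0}^n\frac{(L/d)^n}{i!\,(n-i)!}=A\,\frac{(2L/d)^n}{n!}\le A\Big(\frac{3eL}{\ell}\Big)^n\le Ae^{\theta r^2/(4\varepsilon)}. \tag{9}
$$

Start the chain at $x_0$. Call a step *good* if it moves toward $S$ by a distance between $a_1\varepsilon$ and $a_2\varepsilon$. By (6), $d\ge a_2\varepsilon$. So good steps cannot jump over $S$, and at most $k_0=\lceil2\ell/(a_1\varepsilon)\rceil$ of them reach it.

If the chain reaches $S$ by good steps alone, stop there. Otherwise let the first step that is not good begin an excursion, and stop when that excursion ends. Call the stopping time $\tau$. By (ii), (6) and (7),

$$
\mathbb P(W_\tau\in S)\ge q_0^{k_0}\ge q_0e^{-\theta r^2/(4\varepsilon)},\qquad \mathbb P(W_\tau\notin K_\ell)\le2k_0e^{-3\theta r^2/(4\varepsilon)}.
$$

The chain is in $K_r$ before time $\tau$, and $W_\tau\in\hat K$. So $P(W_{k\wedge\tau})$ is a bounded submartingale. Using $P\le0$ on $K_\ell$ and (9),

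$$
0=P(x_0)\le\mathbb EP(W_\tau)\le A\Big[-q_0e^{-\theta r^2/(4\varepsilon)}+2k_0e^{-\theta r^2/(2\varepsilon)}\Big].
$$

The right side is negative for small $\varepsilon$, which proves the claim.

*Step 3: the state.* Consider the vectors $(\mathbb E_xW_1^k-x^k)_{k=1}^n$ for $x\in K_r$. If their convex hull missed the origin, a separating hyperplane would give a nonconstant polynomial satisfying (8). So there is a probability measure $\mathsf m$ on $K_r$ such that, when $W_0$ has law $\mathsf m$, the variables $W_0$ and $W_1$ have the same first $n$ moments.

Let $\bar T=\mathbb E_{\mathsf m}T$, and define

$$
\pi(\cdot)=\frac1{\bar T}\,\mathbb E_{\mathsf m}\int_0^T\mathbf 1\{(v,w)\in\cdot\}\,dt,\qquad j(\cdot)=\frac1{\bar T}\,\mathbb P_{\mathsf m}\big(w(T^-)\in\cdot\big).
$$

By Itô's formula, the left side of (2) equals $\bar T^{-1}\mathbb E_{\mathsf m}[\phi(v_r,W_1)-\phi(v_r,W_0)]$, which is zero. So $(\pi,j)$ is a state of order $n$. By (i), its rate $1/\bar T$ is as close to $\nu_{w_A}$ as we wish when $r$ and $\varepsilon$ are small. $\square$

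### 3.2 The $n\gg\tau_w$ Case

We first need bounds that follow from the moment equations alone. Write $y=w-w_0$ and $q(v)=(v-v_r)^2/\Delta^2$. For sets and functions of $w$ only, $\pi+j$ denotes the sum of $j$ and the $w$-marginal of $\pi$.

**Lemma 2.** *There is a constant $C_1$, independent of $\varepsilon$ and $n$ and depending on $f$ only through an upper bound, such that every state of order $n$ satisfies $\nu\le C_1$ and*

$$
\int y^m\,d(\pi+j)\le C_1^m(1+\varepsilon m)^{m/2},\qquad 1\le m\le n .
$$

*Proof.* Let $z=y+\varepsilon\kappa q(v)$. Then $\mathcal Bz^m=0$, and

$$
\mathcal Lz^m=\varepsilon mz^{m-1}\big[\kappa Dq''+\kappa(f-w)q'+bv-w\big]+\varepsilon^2m(m-1)D\kappa^2(q')^2z^{m-2}.
$$

Since $q'\ge0$ and $w\ge w_0$, the bracket is at most $C-z$. Hence

$$
\mathcal Lz^m\le\varepsilon m\big[-z^m+Cz^{m-1}+C\varepsilon(m-1)z^{m-2}\big]. \tag{10}
$$

By (2) and Hölder's inequality, $X=(\int z^md\pi)^{1/m}$ satisfies $X^2\le CX+C\varepsilon m$. This gives the bound for $\pi$.

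Next, $\mathcal B(qy^m)=-y^m$, so (2) gives

$$
\int y^mdj=\int\mathcal L(qy^m)\,d\pi\le C\int y^md\pi+C\varepsilon m\int y^{m-1}d\pi .
$$

This gives the bound for $j$, after enlarging $C_1$. The case $m=0$ bounds $\nu$. $\square$

We also use the classical solution of Bernstein's approximation problem for the weight $e^{-|y|}$ [17]. For every continuous, compactly supported $G$ and every $\eta'>0$, there is a polynomial $P$ with $|P(y)-G(y)|\le\eta'e^{|y|}$ on $\mathbb R$.

**Theorem 3.** *Consider a sequence with $\varepsilon\to0$, $n\varepsilon\to\infty$ and $f_\varepsilon\to f$ uniformly. Let $(\pi_\varepsilon,j_\varepsilon)$ be states of order $n$ for $f_\varepsilon$. Then every subsequence has a further subsequence that converges weakly, with all moments, to*

$$
\pi=\sum_{w\in\mathcal M}a_w\,\rho_w(v)\,dv\otimes\delta_w,\qquad j=\sum_{w\in\mathcal M}a_w\,\nu_w\,\delta_w,
$$

*where the $a_w$ are nonnegative and sum to one.*

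*Proof.* Lemma 2 gives convergent subsequences. The main task is to show that limits are supported on $\mathcal M$. Fix $w_*\in\mathcal M$ and a point $\bar w\ge w_0$ outside $\mathcal M$, and put $\omega(w)=w_*-w$. We construct a test function of degree $O(1/\varepsilon)$ that excludes mass near $\bar w$.

*Step 1: a tilted potential.* Let $K\subset(w_0,w_1)$ be a compact interval with all zeros of $\Phi$ in its interior. Let $\zeta$ be smooth and compactly supported in $(w_0,w_1)$, with $0\le\zeta\le1$ and $\zeta=1$ on $K$. For $\delta>0$ set

$$
p(w)=\zeta(w)\big[p^*(w)+\delta\omega(w)\big],\qquad \Theta(w)=\int_{w_*}^wp .
$$

Then

$$
\omega(w)\,\beta(w,p(w))>0\qquad\text{for }w\ne w_*. \tag{11}
$$

On $K$ this holds because $\beta$ increases in $p$. Outside $K$, $\beta(w,0)=\Phi(w)$ has the sign of $\omega$. So does $\beta(w,p^*+\delta\omega)$ wherever $\zeta>0$, and $p(w)$ lies between these two arguments.

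As $\delta\to0$, $\Theta(\bar w)$ tends to $\int_{w_*}^{\bar w}\zeta p^*$. This is at least $U(w')-U(w_*)>0$, where $w'$ is the point of $K$ nearest to $\bar w$. Fix $\delta$ so that $\Theta(\bar w)=3\eta>0$. Choose bounded open neighborhoods $O$ of $w_*$ and $O'$ of $\bar w$ such that $\Theta<\eta$ on the closure of $O$ and $\Theta>2\eta$ on the closure of $O'$.

*Step 2: the range of $w$.* Let $c_1=1/(2e^2C_1^2)$. Fix $a\ge c_1^{-1/2}$, and apply Markov's inequality and Lemma 2 with $m=\lfloor c_1a^2/\varepsilon\rfloor$. For small $\varepsilon$ this gives

$$
(\pi_\varepsilon+j_\varepsilon)\{y\ge a\}\le e^{1-c_1a^2/\varepsilon}. \tag{12}
$$

The function $\Theta$ is bounded. Put $H=1+e(1+\sup e^\Theta)$. Choose $R\ge c_1^{-1/2}$ so large that $O$ and $O'$ lie in $\{y<R\}$ and

$$
c_1a^2\ge2(\log H+a+2)\qquad\text{for all }a\ge R .
$$

Let $\Omega=\{0\le y\le R\}$.

*Step 3: polynomial approximation.* For functions $X(v,w)$ and $p(w)$, define

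$$
A_1=\omega\big[DX_{vv}+(f-w)X_v+(bv-w)(1+pX)\big],\qquad A_2=\omega\Big[\int_0^\kappa e^{pt}dt-X(v_p,w)\Big].
$$

Take $p$ from Step 1 and $X=\chi(v;w,p(w))-\theta\omega(w)q(v)$, with $\theta>0$. By (5), $A_1=\omega\beta\psi+O(\theta)$ and $A_2=\theta\omega^2$. By (11), if $\theta$ is small, both are bounded below by a positive constant for $w\in\Omega\setminus O$.

These strict inequalities survive two replacements.

First, replace $X$ by a polynomial in $(v,w)$ with $X=X_v=0$ at $v_r$. It is obtained by approximating $X_{vv}$ uniformly on $[v_r,v_p]\times\Omega$ and integrating twice.

Second, apply Bernstein's theorem to $(e^\Theta)'$ and integrate. This gives a polynomial $Q$ with $|Q-e^\Theta|\le\eta'e^y$ and $|Q'-(e^\Theta)'|\le\eta'e^y$ for $y\ge0$. For small $\eta'\le1$ we have $Q>0$ on $\Omega$, and we may replace $p$ by $Q'/Q$. We also have $Q<e^\eta$ on $O\cap\Omega$, $Q>e^{2\eta}$ on $O'\cap\Omega$, and

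$$
\hat Q(w):=1+\max_{[w,w+1]}|Q|\le He^y .
$$

From now on $X$ and $Q$ are fixed.

*Step 4: the test function.* Let $N=\lceil1/\varepsilon\rceil$ and

$$
\phi(v,w)=\int_{w_*}^w\omega Q^N+\varepsilon\,\omega(w)Q(w)^NX(v,w).
$$

Its degree in $w$ is $O(1/\varepsilon)$, so it is admissible in (2) for small $\varepsilon$. Uniformly on $\Omega$, and for $0\le t\le\kappa$,

$$
\varepsilon(\omega Q^N)'=Q^N\big[\omega Q'/Q+o(1)\big],\qquad Q(w+\varepsilon t)^N=Q(w)^N\big[e^{tQ'/Q}+o(1)\big].
$$

Therefore, uniformly on $\Omega$,

$$
\mathcal L\phi=\varepsilon Q^N[A_1+o(1)],\qquad \mathcal B\phi=\varepsilon Q^N[A_2+o(1)].
$$

For $y>R$, both $|\mathcal L\phi|$ and $|\mathcal B\phi|$ are at most $C\varepsilon(1+y)^d\hat Q^N$, with $d$ fixed. Now (2) gives

$$
e^{2\eta N}(\pi_\varepsilon+j_\varepsilon)(O')\le Ce^{\eta N}+C\int_{y>R}(1+y)^d\hat Q^N\,d(\pi_\varepsilon+j_\varepsilon). \tag{13}
$$

The last integral tends to zero. For $y\ge2$ its integrand is at most $y^{d'N}$, with $d'$ a fixed integer. By Lemma 2, the region $y>R'$ contributes at most

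$$
(R')^{-N}\int y^{(d'+1)N}d(\pi_\varepsilon+j_\varepsilon)\le(C_2/R')^N,
$$

where $C_2$ does not depend on $R'$. Fix $R'>\max(C_2,R,2)$. The remaining region is covered by finitely many intervals $[a,a+1]$ with $a\ge R$. By (12) and the choice of $R$, each contributes at most

$$
C(He^{a+1})^{2/\varepsilon}e^{-c_1a^2/\varepsilon}\le Ce^{-2/\varepsilon}.
$$

So (13) shows that $(\pi_\varepsilon+j_\varepsilon)(O')\to0$. Every limit $(\pi,j)$ is therefore supported on the finite set $\mathcal M$.

*Step 5: the voltage densities.* The limit satisfies (2) with $\varepsilon=0$. Fix $w\in\mathcal M$, and let $\pi_w$ be the part of $\pi$ at $w$. Given a continuous $G(v)$, solve $D\phi''+(f-w)\phi'=G$ with $\phi(v_r)=\phi'(v_r)=0$. Multiply $\phi$ by a polynomial that equals one at $w$ and zero on the rest of $\mathcal M$. Then (2) gives

$$
\int G\,d\pi_w=\phi(v_p)\,j(\{w\}).
$$

The frozen steady state satisfies $\int G\rho_w\,dv=\phi(v_p)\nu_w$. Hence $\pi_w=a_w\rho_w\,dv$ with $a_w=j(\{w\})/\nu_w$. $\square$

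## 4 Steady States and Phase Separation

### 4.1 The Steady State of the Closure

Let $E\equiv-1$. Normalize the integrand of (3) to a probability density on the triangle $v_r\le v\le v'\le v_p$. Differentiating in $\mu$ gives

$$
\frac{\nu'}{\nu}=\frac{\langle v'-v\rangle}{D}>0,\qquad V'=-\frac{\operatorname{Cov}(v,\,v'-v)}{D}.
$$

The variable $v'-v$ concentrates at $0$ as $\mu\to\infty$, and at $\Delta$ as $\mu\to-\infty$. So $V'\to0$ in both limits. Thus $\Psi'>0$ outside a compact set, and (H) holds for large $\gamma$. Also $\Psi\to\pm\infty$ as $\mu\to\pm\infty$, and the analytic function $\Psi$ has finitely many critical points.

*Proof of Theorem 1(a).* By (H), equation (4) has a unique solution. The mean-field system is

$$
\tau_w\dot w=bV(\mu)+\kappa\nu(\mu)-w,\qquad \tau_s\dot u=\gamma\nu(\mu)-u,\qquad \mu=I-u-w,
$$

on the invariant region $u\ge0$, $w\ge w_0$. There $\mu$ is bounded above, so trajectories are bounded.

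Measure time in units of $\tau_w$ and put $\vartheta=\tau_s/\tau_w\le1$. The Jacobian has determinant $(\Psi'+\gamma\nu')/\vartheta>0$ and trace $-\Psi'-(1+\gamma\nu')/\vartheta<0$ everywhere. So the equilibrium is a sink, and Bendixson's criterion excludes periodic orbits. The Poincaré–Bendixson theorem gives global convergence. $\square$

### 4.2 A Maxwell Construction for the Network

Put $x=I-u$, so that $w=x-\mu$ and $\Phi(w)=\Psi(\mu)-x$. In terms of $\mu$, the potential is defined on the interval $(x-w_1,x-w_0)$. Let $\mathcal M(x)$ be the set of values of $\mu$ that minimize it, and let $\mu_-(x)$ and $\mu_+(x)$ be the smallest and largest of these. Note that $\Psi=x$ on $\mathcal M(x)$.

**Lemma 3.** *The intervals $[\mu_-(x),\mu_+(x)]$, $x\in\mathbb R$, are disjoint, increase with $x$, and cover $\mathbb R$.*

*Proof.* At fixed $\mu$ the law of the frozen voltage path does not depend on $x$. Raising $x$ by $t$ lowers $Y_w$ by $tT$, and so lowers $\beta$ by $t$. Thus $p^*(\mu,x)$ is continuous, and strictly increasing in $x$.

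Suppose $x<x'$, $\mu\in\mathcal M(x)$, $\mu'\in\mathcal M(x')$ and $\mu'<\mu$. The interval $[\mu',\mu]$ lies in the domains of both potentials. Minimality gives

$$
\int_{\mu'}^{\mu}p^*(\cdot,x)\ge0\ge\int_{\mu'}^{\mu}p^*(\cdot,x'),
$$

which contradicts strict monotonicity. Also $\mu'\ne\mu$, because $\Psi(\mu')\neq\Psi(\mu)$. So the intervals are disjoint and ordered.

The graph of $\mathcal M$ is closed. Indeed, a limit point $(x,\mu)$ has $\Psi(\mu)=x$, so $\mu$ is interior to the domain of the potential, and minimality passes to the limit by continuity of $p^*$.

Given $\mu$, let $x=\sup\{x':\mu_-(x')\le\mu\}$. This is finite because $\mu_-(x')\to\pm\infty$ as $x'\to\pm\infty$. Taking limits from both sides shows that $\mu_-(x)\le\mu\le\mu_+(x)$. $\square$

Define $\Psi^*(\mu)=x$ on $[\mu_-(x),\mu_+(x)]$. This function is nondecreasing and onto, hence continuous. It is constant on the nontrivial intervals, which we call *plateaus*. It agrees with $\Psi$ at their endpoints and outside them. Define $\nu^*(I)$ by

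$$
\nu^*(I)=\nu(\mu^*),\qquad I=\Psi^*(\mu^*)+\gamma\nu(\mu^*). \tag{14}
$$

The right side of the second equation is continuous, strictly increasing and onto, so $\mu^*$ exists and is unique.

*Proof of Theorem 1(b).* Existence is proved in Appendix A. Take any sequence of steady states with $\varepsilon\to0$ and $n\varepsilon\to\infty$. Since $f_\varepsilon\le\max F+I$, Lemma 2 bounds their rates. Pass to a subsequence whose rates converge to some $\bar\nu$, and put $x=I-\gamma\bar\nu$.

By Theorem 3, $\bar\nu$ is an average of $\nu$ over $\mathcal M(x)$. So $\bar\nu=\nu(\mu)$ for some $\mu\in[\mu_-(x),\mu_+(x)]$. This $\mu$ solves (14), and hence $\bar\nu=\nu^*(I)$. Since the sequence was arbitrary, the statement follows. $\square$

*Proof of Theorem 1(c).* Let $\mu$ solve (4). If $\mu$ is in no plateau, then $\mu^*=\mu$. Otherwise $\mu^*$ is in the same plateau as $\mu$, because the increasing functions $\Psi+\gamma\nu$ and $\Psi^*+\gamma\nu$ agree at its endpoints. In both cases $\Psi^*(\mu^*)=\Psi^*(\mu)$. Subtracting (4) from (14) gives the exact error:

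$$
\nu^*(I)-\nu^{cl}(I)=\frac{\Psi(\mu)-\Psi^*(\mu)}{\gamma}. \tag{15}
$$

Comparing $\mu$ with the right endpoint of its plateau gives $\Psi-\Psi^*\le h$. Comparing with the left endpoint gives $\Psi^*-\Psi\le h$. Conversely, $\Psi^*$ is nondecreasing, so for $\mu\le\mu'$

$$
\Psi(\mu)-\Psi(\mu')\le\big[\Psi(\mu)-\Psi^*(\mu)\big]+\big[\Psi^*(\mu')-\Psi(\mu')\big].
$$

Hence $h\le2\sup|\Psi-\Psi^*|$. $\square$

*Proof of Theorem 1(d).* Consider the open set of $\mu$ with $|\Psi-\Psi^*|>\gamma\eta$ and $\Psi'<0$. By (c), some point of a plateau satisfies the first condition. If $\Psi-\Psi^*>\gamma\eta$ there, move right until the difference first equals $\gamma\eta$. The mean value theorem gives a point in between that satisfies both conditions. If the difference is negative, move left instead. So the set is nonempty.

Remove the finitely many $\mu$ for which $\Psi(\mu)$ is a critical value of $\Psi$. The image of what remains under (4) is a nonempty open set of currents. By (15), the error exceeds $\eta$ on it.

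Fix such a $\mu$, and put $x=\Psi(\mu)$ and $u=\gamma\nu(\mu)$. The nearest other solutions $\mu_A<\mu<\mu_B$ of $\Psi=x$ have $\Psi'>0$. They correspond to zeros of $\Phi$ with $\Phi'<0$, and $\nu(\mu_A)<\nu(\mu)<\nu(\mu_B)$. Theorem 2 with $f=F+x$ gives states of order $n\le c\tau_w$ with rate $\nu(\mu)=u/\gamma$. These are steady states of the network. $\square$

The graph of $\nu^*$ is thus obtained from that of $\nu^{cl}$ by replacing arcs with chords of slope $1/\gamma$. Along a chord the total current $I-u$ is fixed, and added input changes only the fraction of neurons in each phase.

Wherever $\nu^*\ne\nu^{cl}$, every limit in Theorem 3 has at least two phases, since a single phase would solve (4). The variance of $w$ across the population then stays bounded away from zero as $\tau_w\to\infty$.

### 4.3 Conductance Synapses

**Corollary 1.** *Let $I$ and $\eta$ be as in Theorem 1(d), and let $E(v)=(e_r-v)/|e_r|$, which is the synapse of [1] with $g$ rescaled. If $e_r$ is sufficiently negative, the closure has exactly one steady state, and it is linearly stable in the mean-field system for $\tau_s\le\tau_w$. There are $c,C>0$ such that, for large $\tau_w$, its rate is attained by a steady state of each order $n\le c\tau_w$, and differs by more than $\eta$ from the rate of every steady state of order $n\ge C\tau_w$.*

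*Proof.* Put $\delta=1/|e_r|$, so that $E=-1-\delta v$. For small $\delta$ we have $E\le0$, so the steady states of the closure lie in a fixed compact set. Their equations are smooth in $\delta$, and at $\delta=0$ they have a single, nondegenerate solution. Uniqueness and the signs of the trace and determinant therefore persist.

The hypotheses of Theorem 2 are open conditions, so they also persist. Finally, the proof of Theorem 1(b) applies unchanged to sequences along which $\delta\to0$ as well. So for small $\delta$, large $\tau_w$ and $n\ge C\tau_w$, all rates of order $n$ are as close to $\nu^*(I)$ as we wish, while the rate of the closure is close to $\nu^{cl}(I)$. $\square$

### 4.4 Examples

The formula for $V'$ gives $|V'|\le\Delta^2/(2\sigma^2)$. So $h=0$ when $|b|\Delta^2\le2\sigma^2$, and in particular when adaptation is purely spike-triggered. At weak noise, subthreshold adaptation of either sign can give $h>0$.

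**Proposition 1.** *We have $\liminf_{\sigma\to0}h>0$ in each of the following cases.*

**(i)** *$F\in C^3$, $F''>0$, $F$ has its minimum at a point $v_*\in(v_r,v_p)$, and $b<0$. Here $\kappa$ is arbitrary. For the Izhikevich model with $v_r<(\alpha+b)/2$, the lower limit is at least $b^2/4$.*

**(ii)** *$F$ is as in (i), and $\kappa+b\Lambda<0$, where*

$$
\Lambda=\mathrm{p.v.}\int_{v_r}^{v_p}\frac{v-v_*}{F(v)-F(v_*)}\,dv .
$$

**(iii)** *$F=-v/\tau_m$ and $\kappa<b\tau_m\Delta$.*

For the Izhikevich and adaptive exponential models, $\Lambda\to-\infty$ as $v_r\to-\infty$. So (ii) covers every $b>0$ and every $\kappa$ when the reset is deep enough.

*Proof.* It suffices to find $\mu<\mu'$ at which the limits $\Psi_0=\lim_{\sigma\to0}\Psi$ exist and satisfy $\Psi_0(\mu)>\Psi_0(\mu')$.

For (i), take $a\in(v_r,v_*)$ and $\mu=-F(a)$, which increases with $a$. The exponent in (3) has a unique maximum on the triangle. This maximum is positive and has $v=a$. By Laplace's method, $\nu\to0$ and $V\to a$. So $\Psi_0=ba-F(a)$, which is strictly decreasing near $a=v_*$. For the Izhikevich model it drops by $b^2/4$ between $a=(\alpha+b)/2$ and $a=\alpha/2$.

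For (ii) and (iii), take $\mu=t-F(v_*)$ with $t>0$, where $v_*=v_p$ in case (iii). By dominated convergence in (3), the density tends to $\nu_0/(F+\mu)$, with $1/\nu_0=\int dv/(F+\mu)$, as in [1]. Hence

$$
\Psi_0=bv_*-F(v_*)+t+\nu_0(\kappa+b\Lambda_t),\qquad \Lambda_t=\int_{v_r}^{v_p}\frac{v-v_*}{F(v)-F(v_*)+t}\,dv .
$$

As $t\downarrow0$ we have $\nu_0\to0$ and $t/\nu_0\to0$. In case (iii), $\Lambda_t\to-\tau_m\Delta$. In case (ii), $\Lambda_t\to\Lambda$, because replacing $F$ by its quadratic Taylor polynomial changes the integrand by a uniformly bounded function. So for small $t$, $\Psi_0$ lies strictly below its limit as $t\downarrow0$. $\square$

The next example has $w_{jump}=0$ and unit coupling. It shows that the error can be large, and that no bound on the relative error holds uniformly in the noise. The proof is in Appendix B.

**Proposition 2.** *Let $F=-v$, $v_r=0$, $v_p=1$, $b=1$, $\kappa=0$, $E\equiv-1$ and $\gamma=1$. Then (H) holds for every $\sigma>0$. For all small $\sigma$,*

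$$
\sup_I|\nu^*(I)-\nu^{cl}(I)|>0.11 .
$$

*Moreover, there are a current $I$ and a constant $c>0$ such that, for all small $\sigma$,*

$$
\nu^{cl}(I)\le e^{-c/\sigma^2}\qquad\text{and}\qquad\nu^*(I)\ge c .
$$

With a membrane time constant of 10 ms, the first bound is an error of more than 11 Hz.

## 5 Discussion

We have shown that slow adaptation and small jumps do not by themselves justify the first order moment closure. In an inhibitory network, the closure can place the whole population at a value of $w$ that is unstable for an individual neuron. Inhibition stabilizes the population mean there, but it cannot stabilize differences between neurons. The true steady state is a mixture of phases, selected by the depths of the wells of $U$.

The closure also cannot distinguish private feedback from shared feedback. For $E\equiv-1$ and $\tau_s=\tau_w$, its equations for $\rho_V$ and $\langle w\rangle+u$ depend on $\kappa$ and $\gamma$ only through $\kappa+\gamma$. They therefore also describe an uncoupled population with jump $(\kappa+\gamma)/\tau_w$. By (H) and Theorem 3, that population does have limiting rate $\nu^{cl}$.

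Our results do not contradict the simulations in [1], which concern excitatory networks at finite $\tau_w$. They show that the confinement of $\langle w|v\rangle$ assumed in Appendix C of [1] can fail, since it would force the limiting rate to be $\nu^{cl}$. The marginal density proposed in section 3.1 of [1] cannot describe these states either, because its variance $\kappa^2\nu/(2\tau_w)$ tends to zero.

Ly and Tranchina [6] documented failures of conditional moment closures for neurons with synaptic conductances. Pietras, Clusella and Montbrió [7] showed that a shared adaptation variable misses the narrowing of the firing frequency distribution in heterogeneous networks. In our examples the neurons are identical. Bistability of single adapting neurons is well known [8]. Kromer et al. [9] studied how noise sets the occupation of two states in an excitable unit with slow positive feedback.

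Schnoerr, Sanguinetti and Grima [10] found numerically that low order closures of a bistable chemical system have spurious steady states at large volume. Combining moment equations with positivity is the basis of the bounding methods in [11–13]. Fantuzzi et al. [13] showed that polynomial bounds of fixed degree degenerate as the noise vanishes, and this is the closest precursor of Theorem 2. To our knowledge, matching linear lower and upper bounds on the required order have not been given before.

The potential $U$ is a quasipotential in the sense of Freidlin and Wentzell [14]. Its construction from a principal eigenvalue is standard for systems with two time scales [14, 15], although our proofs do not use a large deviation principle. Phase separation of bistable units under a global constraint is known in other settings, for example [16].

Several limitations remain. We treat steady states only, and we have not estimated how long the network takes to reach them. The constants $c$ and $C$ are not matched. The lower bound concerns the information in the moment equations and positivity, so it does not exclude a low order model into which $U$ has been built. Whether the same mechanism changes the bursting frequency of excitatory networks is left for future work.

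## Appendix A: Existence of Steady States

Fix $f$ and $\varepsilon$, and start one neuron at $(v_r,w_0)$. Its voltage drift is bounded above, so its spike count on bounded time intervals has all moments.

Let $\pi_t$ and $j_t$ be its mean occupation measure and mean firing measure on $[0,t]$, divided by $t$. By Itô's formula, the left side of (2) for $(\pi_t,j_t)$ equals

$$
t^{-1}\big[\mathbb E\phi(v_t,w_t)-\phi(v_r,w_0)\big].
$$

Inequality (10) gives $\mathcal Lz^m\le C_m-c_mz^m$ with $c_m>0$, so all moments of $w_t$ are bounded in time. The test function $qy^m$ then bounds the moments of $j_t$ for $t\ge1$. Any limit point of $(\pi_t,j_t)$ as $t\to\infty$ is a state of order $\infty$. The same drift inequality shows that every stationary law has all moments, so it is also a state of order $\infty$.

Now let $E\le0$, so that $f\le\max F+I$ for all $u\ge0$. Let $\mathcal N(u)$ be the set of rates of states of order $\infty$. It is nonempty and convex. By Lemma 2 it lies in $[0,C_1]$ and has a closed graph. Kakutani's theorem, applied to $u\mapsto\gamma\mathcal N(u)$ on $[0,\gamma C_1]$, gives a steady state.

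## Appendix B: Proof of Proposition 2

*Condition (H).* Put $A=V+\nu$. Since $\Psi'+\nu'=1+A'$, it suffices to show $A'>0$. Fix $\mu$, and let $z$ solve

$$
Dz'+(\mu-v)z=A(\mu)-v,\qquad z(0)=0 .
$$

Let $\rho(\cdot\,;\mu')$ be the frozen density at input $\mu'$. Testing its equation against $\int_0^vz$ gives

$$
A(\mu)-V(\mu')+(\mu'-\mu)\int z\,\rho(\cdot\,;\mu')=\nu(\mu')\int_0^1z .
$$

Taking $\mu'=\mu$ shows that $\int_0^1z=1$. Letting $\mu'\to\mu$ then gives $A'(\mu)=\int z\,\rho(\cdot\,;\mu)$.

Let $G(v)=\exp((\mu v-v^2/2)/D)$. We have $D[G(z-1)]'=(A-\mu)G$, so $G(z-1)$ is monotone. It starts at $-1$, and $z-1$ has integral zero, so $z(1)>1$. Next, $D(Gz)'=(A-v)G$ changes sign at most once, from positive to negative. Since $z(0)=0$ and $z(1)>0$, we get $z>0$ on $(0,1]$. Hence $A'>0$.

*The absolute error.* As $\sigma\to0$, locally uniformly in $t>0$,

$$
\nu(1+t)\to\nu_0=\frac1{\log(1+1/t)},\qquad V(1+t)\to V_0=1+t-\nu_0,\qquad \Psi(1+t)\to\Psi_0=2+2t-\nu_0 .
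$$

Comparing $t\downarrow0$ with $t=0.05$ gives $\liminf h\ge1/\log21-0.1>0.22$. Theorem 1(c) gives the first bound.

*The relative error.* For $0<t\le0.06$ we have $t\log(1+1/t)<1/5$, and so

$$
\Psi_0(1+t)<2-3t. \tag{16}
$$

Let $x=2-\delta$, with $0<\delta\le0.01$ to be chosen. The potential is defined for $1-\delta<\mu<2-\delta$, and $w=x-\mu$. We bound $p^*$ from below on three ranges, for small $D$.

1. On $[1+\delta,1.06]$, (16) gives $\Psi<x$, so $p^*>0$.

2. On $(1-\delta,1+\delta]$ we have $p^*>-1/D$. Let $\mathbb E'$ refer to the frozen neuron with input $1.05$. Girsanov's theorem and Jensen's inequality give
$$
\log\mathbb Ee^{-Y_w/D}\ge\frac{\mathbb E'T}{D}\Big[w-V(1.05)-\frac{(1.05-\mu)^2}{4}\Big].
$$
The bracket is positive, because $w\ge0.98$, $V(1.05)<0.75$ and $|1.05-\mu|\le0.06$. So $\lambda(w,-1/D)>0$, that is, $\beta(w,-1/D)<0$.

3. On $[1.04,1.06]$ we have $p^*>c_0/D$, with $c_0>0$ independent of $\delta$. Let $\zeta$ be smooth, with $0\le\zeta\le1$, $\zeta(0)=0$ and $\zeta=1$ on $[0.1,1]$. Define $\varphi$ by
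$$
\varphi(0)=0,\qquad \varphi'(v)=\zeta(v)\,\frac{w-0.05-v}{\mu-v}.
$$
The fraction lies in $(0,1)$ on $[0,0.1]$. Its integral over $[0,1]$ is $(x-\Psi_0-0.05)/\nu_0$, which exceeds $0.1$ by (16) and $\nu_0<0.35$. Hence $\varphi(1)>0$ and $(\mu-v)\varphi'+v-w\le-0.05$. The derivatives $\varphi'$ and $\varphi''$ are bounded uniformly in $\mu$ and $\delta$. So for $p=c_0/D$, with $c_0$ and $D$ small,
$$
D\varphi''+Dp(\varphi')^2+(\mu-v)\varphi'+v-w\le0 .
$$
Then $\exp\big(p\varphi(v_t)+p\int_0^t(v-w)\big)$ is a supermartingale up to time $T$. This gives $\mathbb Ee^{pY_w}\le e^{-p\varphi(1)}<1$, that is, $\beta(w,p)<0$.

Fix $\delta<\min(0.01,\,0.01c_0)$. For $\mu\in(1-\delta,1+\delta]$, the potential at $\mu$ exceeds the potential at $1.06$ by

$$
\int_\mu^{1.06}p^*\ge\frac{0.02c_0-2\delta}{D}>0 .
$$

There are no critical points in $[1+\delta,1.06]$. So $\mathcal M(2-\delta)\subset(1.06,\infty)$, and therefore $\Psi^*(1.06)\le2-\delta$.

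Take $I=2-\delta/2$. If $\mu^*\le1.06$, then (14) gives $\nu^*\ge\delta/2$. Otherwise $\nu^*\ge\nu(1.06)>0.3$. In both cases $\nu^*\ge\delta/2$.

For the closure, put $\mu_1=1-\delta/8$. Laplace's method in (3) gives $V(\mu_1)\to\mu_1$ and $\nu(\mu_1)\le e^{-c/\sigma^2}$ for some $c>0$. So $\Psi(\mu_1)+\nu(\mu_1)\to2-\delta/4>I$. The solution of (4) is therefore below $\mu_1$, and $\nu^{cl}(I)\le e^{-c/\sigma^2}$. $\square$
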